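\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inr}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\av}{av}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{The Highest Elo Rating Achievable with\\ Honest Games and a Fixed Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shah showed that $n$ players who rig $k$ games can raise an Elo rating to order $\min(n,k^{1/3})$. This paper shows that the rigging is unnecessary. Suppose every game has exactly the winning probabilities that the Elo model assumes, all true skills lie in a given interval, however short, and the schedule is fixed before the first game. For suitable skills and a suitable schedule, some player's expected rating still grows like $\min(n,k^{1/3})$, and no choice does better. We also determine the dependence on the pot size $K\le1$. If ratings start at the true skills and $m=\min(n,(Kk)^{1/3})$ exceeds a constant, the worst-case bias is $\Theta(Km)$ and the worst-case expected maximum error is $\Theta(Km+\sqrt{K\log m})$. These results hold for a class of analytic Elo systems that includes the logistic, Gaussian and Cauchy ones. For the logistic system with small $K$, a bias linear in $n$ already appears when neighbors on a ladder are paired uniformly at random. In the same logistic model, a simple alternative to Elo limits the expected maximum overrating to $O(\sqrt{K\log n}+K\log n)$ on every fixed schedule.
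\end{abstract}

\section{Introduction}
An Elo system \cite{elo} is specified by a pot size $K>0$ and an increasing `pot function' $\sigma$ with $\sigma(u)+\sigma(-u)=1$. Suppose players $i$ and $j$, rated $r_i$ and $r_j$, play a game. Put $\omega=1$ if $i$ wins and $\omega=0$ if $j$ wins. Then
\begin{equation}\label{eq:elo}
K\,(\omega-\sigma(r_i-r_j))
\end{equation}
points are added to $r_i$ and subtracted from $r_j$. The rule is designed for a model in which each player has a true skill $s_i$, and $i$ beats $j$ with probability $\sigma(s_i-s_j)$, independently of all other games. Call such games \textbf{honest}. The standard choice is the logistic function $\sigma(u)=1/(1+e^{-u})$. One unit is then about $174$ chess rating points, and the pot sizes used in chess lie roughly between $0.06$ and $0.23$.

Shah \cite{shah} asked how high a rating can be pushed when $n$ players rig $k$ games. He reached order $\min(n,k^{1/3})$ by repeatedly pairing players of equal rating, and proved that for the logistic system this is optimal up to logarithmic factors. The winner of such a game has no effect on the multiset of ratings, so an organizer who sees each result before choosing the next pairing can produce the same spread. The natural safeguard is to insist on honest games and to publish the schedule in advance. This paper asks what the safeguard is worth: \textbf{if $n$ players play $k$ honest games according to a fixed schedule, how far above their skill can one of them be rated?}

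There are reasons to expect a small answer. In expectation, every honest game pulls the rating difference of its two players toward their skill difference. When pairs are drawn independently from a fixed distribution, the ratings have a stationary law \cite{aldous}, which for a fixed league lies within $O(\sqrt K)$ of the skills \cite{ct}. Olesker-Taylor and Zanetti \cite{oz} bound the error of a capped, time-averaged version of Elo in terms of the spectral gap of the pairing distribution. In the closely related carpool problem, fixing the schedule reduces the answer from $k^{1/3}$ to $(\log k)^{1/3}$ \cite{ajtai,bpss,lei}.

For Elo, we find that the order $\min(n,k^{1/3})$ survives. The cause is a small bias. In a long match between two players, the stronger ends up overrated by an amount of order $K$. Bias of this order is familiar for stochastic gradient methods with constant step size \cite{ddb}. What matters here is that it is not additive in the skill difference. Two steps up in skill followed by one double step down return to the same skill, but not to the same rating, and the mismatch accumulates along a chain of players. We prove a matching upper bound that holds for every schedule and involves no spectral gap.

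\subsection{Setting and results}
Call a pot function \textbf{regular} if it is real analytic, concave on $[0,\infty)$, tends to $1$ at infinity, and has bounded second derivative. Then $\sigma'$ is positive, even, and strictly decreasing on $[0,\infty)$. The logistic, Gaussian and Cauchy distribution functions are regular. We choose the unit of rating so that $\sigma'(0)=1/4$, and assume $0<K\le1$.

Throughout, $\sigma$ is regular, games are honest and have no draws, and skills lie in $[0,\Delta]$ for a fixed $\Delta>0$. The \textbf{error} of player $i$ is $x_i=r_i-s_i$. Unless stated otherwise, all errors are initially $0$. A \textbf{schedule} is a list of pairs fixed before play begins. Define
\[
B(n,k)=\sup\,\max_i\E x_i,\qquad H(n,k)=\sup\,\E\max_i x_i,
\]
where the suprema are over all skills in $[0,\Delta]^n$ and all schedules of at most $k$ games, and errors are measured after the last game. The letters $c,C$ denote positive constants that depend only on $\sigma$ and $\Delta$ and may change from line to line.

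\begin{theorem}\label{thm:main}
Fix a regular pot function and $\Delta>0$. There is a constant $m_0$ such that for all $K\in(0,1]$ and all $n,k$ with $m=\min(n,(Kk)^{1/3})\ge m_0$,
\[
cKm\le B(n,k)\le CKm
\]
and
\[
c\left(Km+\sqrt{K\log m}\right)\le H(n,k)\le C\left(Km+\sqrt{K\log m}\right).
\]
The upper bounds also hold for $|\E x_i|$ and $\E\max_i|x_i|$ respectively.
\end{theorem}
\begin{proof}
The lower bounds are Theorem \ref{thm:lower} and the upper bounds are Theorem \ref{thm:upper}.
\end{proof}

In particular, for $n\ge m_0$, the expected maximum error tends to $0$ uniformly over skills and schedules of all lengths if and only if $Kn\to0$. By conditioning, the upper bounds apply to any random schedule that is independent of the outcomes.

\begin{remark}
In \cite{shah} all ratings start at $0$. If two rating vectors are updated with the same outcomes, each game replaces two entries of their difference by convex combinations of those entries. So ratings started from $0$ always lie within $\Delta$ of the errors $x_i$ above. For fixed $K$, the highest expected rating in that setting is therefore $\Theta(\min(n,k^{1/3}))$ once this minimum is large.
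\end{remark}

The lower bound uses long matches. The next result shows that the effect is also present in the usual model of independent random pairings.

\begin{theorem}\label{thm:ladder}
Let $\sigma$ be logistic. Suppose each game is between a uniformly random pair of consecutive players among $0,1,\dots,N$. The errors have a stationary law with finite second moments, and under any such law
\[
\E(x_N-x_0)=\frac K2\sum_{e=1}^N\tanh\frac{s_e-s_{e-1}}2+o(KN)
\]
as $K\to0$, uniformly in $N$ and in the skills $s_i\in[0,\Delta]$.
\end{theorem}

For skills $0,\delta,2\delta,0,\delta,2\delta,\dots$ with $\delta>0$, every three terms of the sum contribute $2\tanh(\delta/2)-\tanh\delta>0$. The rest of the paper is arranged as follows.
\begin{enumerate}
\item[] Section \ref{sec:two}: the bias of a two-player match is computed to first order and shown not to be additive.
\item[] Section \ref{sec:lower}: the lower bounds and Theorem \ref{thm:ladder} are proved.
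\item[] Section \ref{sec:upper}: the upper bounds are proved, using an approximate log-convexity of exponential moments.
\item[] Section \ref{sec:chips}: an alternative to (\ref{eq:elo}) is shown to have no such drift in the logistic model.
\item[] Section \ref{sec:dis}: open questions and related work are discussed.
\end{enumerate}

We use the following notation. For a game between $i$ and $j$, put $v=\e_i-\e_j$, $\delta=s_i-s_j$, and
\[
\xi=\omega-\sigma(\delta),\qquad\phi(g)=\sigma(\delta+g)-\sigma(\delta),\qquad\beta=\sigma'(\delta),\qquad\psi(g)=\phi(g)-\beta g.
\]
With a subscript $t$ for game $t$, the errors satisfy
\begin{equation}\label{eq:x}
x(t)=x(t-1)+K\big(\xi_t-\phi_t(\inr{x(t-1)}{v_t})\big)v_t.
\end{equation}
The $\xi_t$ are independent with mean zero, and $\E e^{u\xi}\le e^{u^2/8}$ by Hoeffding's lemma. Put $c_1=\sigma'(\Delta+2)$. Then $0<\phi'\le1/4$ everywhere, $\phi'\ge c_1$ on $[-2,2]$, and $|\psi(g)|\le Cg^2$. The linear part of (\ref{eq:x}) is the symmetric stochastic matrix $P_t=I-K\beta_tv_tv_t^\top$. Expanding the square gives, for all $w\in\R^n$,
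\begin{equation}\label{eq:diss}
K\beta_t\inr w{v_t}^2\le\|w\|^2-\|P_tw\|^2\le2K\beta_t\inr w{v_t}^2.
\end{equation}
Finally, replacing each $s_i$ by $\Delta-s_i$ and reversing every outcome negates all errors. We call this \textbf{mirroring}.

\section{Case of $n=2$}\label{sec:two}
Consider two players with skill difference $\delta\in[-\Delta,\Delta]$. One game applies to their gap $g=x_1-x_2$ the random map
\[
T(g)=g+2K(\xi-\phi(g)).
\]
Note that $1/2\le T'\le1$, $|T''|\le CK$ and $|T(g)-g|\le2K$. The map is not a uniform contraction, but it contracts on average with a suitable weight.

\begin{lemma}\label{lem:contract}
There is a constant $\alpha>0$ such that $W(g)=\cosh(\alpha g)$ satisfies
\[
\E\,T'(g)W(T(g))\le e^{-cK}W(g)\quad\text{and}\quad\E W(T(g))-1\le e^{-cK}(W(g)-1)+CK^2.
\]
\end{lemma}
\begin{proof}
Put $G=4/c_1$, $c_2=\sigma'(\Delta+G)$ and $\alpha=\min(1/G,\sqrt{c_2})$. The point $\bar g=g-2K\phi(g)$ lies between $g/2$ and $g$, and Hoeffding's lemma gives $\E W(T(g))\le e^{\alpha^2K^2/2}W(\bar g)$.

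If $|g|\ge G$, then $|g|-|\bar g|\ge2Kc_1$. On $[|\bar g|,|g|]$ we have $(\log W)'\ge\alpha\tanh(\alpha G/2)\ge\alpha^2G/4$. Hence $W(\bar g)\le e^{-2\alpha^2K}W(g)$ and $\E W(T(g))\le e^{-\alpha^2K}W(g)$, which implies both claims.

If $|g|<G$, then $T'(g)\le e^{-2c_2K}$, which gives the first claim. Also $|\bar g|\le e^{-2c_2K}|g|$, so $W(\bar g)-1\le e^{-2c_2K}(W(g)-1)$ by convexity. This gives the second.
\end{proof}

Let $g_t$ be the gap after $t$ games, viewed as a function of the initial gap $g$, and put $V_t(g)=\E g_t$. Iterating the lemma gives $\E\,g_t'W(g_t)\le e^{-cKt}W(g)$. Since $g_{t+1}''=T'(g_t)g_t''+T''(g_t)(g_t')^2$ and $0\le g_t'\le1$,
\[
\E|g_{t+1}''|W(g_{t+1})\le e^{-cK}\,\E|g_t''|W(g_t)+CKe^{-cKt}W(g).
\]
After decreasing $c$, we obtain
\begin{equation}\label{eq:decay}
|V_t'(g)|+|V_t''(g)|\le Ce^{-cKt}W(g),\qquad\E W(g_t)-1\le e^{-cKt}(W(g)-1)+CK.
\end{equation}

To construct the stationary law, take independent copies of $T$ and put $Y_t=T_1\circ\dots\circ T_t(-\delta)$. The starting point corresponds to equal ratings. By (\ref{eq:decay}),
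\begin{equation}\label{eq:cauchy}
\E|Y_{t+1}-Y_t|\le CKe^{-cKt}.
\end{equation}
So $Y_t$ converges almost surely and in $L^1$ to some $Y$, whose law is stationary. Fatou's lemma gives $\E W(Y)\le1+CK$. In particular $Y$ has all moments and $\E Y^2\le CK$. Define the \textbf{bias} $b_K(\delta)=\E Y$. Since $\Delta$ was arbitrary, this is defined for all real $\delta$, and it is odd in $\delta$. Write $q(u)=1-\sigma(u)$. Stationarity of the first two moments says
\begin{equation}\label{eq:stat}
\E\phi(Y)=0,\qquad\E\,Y\phi(Y)=K\big(\sigma(\delta)q(\delta)+\E\phi(Y)^2\big).
\end{equation}

\begin{lemma}\label{lem:expand}
Let $h=-\sigma''\sigma q/(2\sigma'^2)$. Then $|b_K(\delta)-Kh(\delta)|\le CK^{3/2}$ for $|\delta|\le\Delta$.
\end{lemma}
\begin{proof}
We have $\E T(g)^4-g^4=-8Kg^3\phi(g)+O(K^2g^2+K^4)$, so stationarity gives $\E\,Y^3\phi(Y)\le CK^2$. Since $g^3\phi(g)\ge c_1\min(g^4,|g|^3)$ and $\E Y^2\le CK$, Cauchy--Schwarz gives $\E|Y|^3\le CK^{3/2}$. Taylor expansion now turns (\ref{eq:stat}) into
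\[
\beta\,\E Y+\tfrac12\sigma''(\delta)\,\E Y^2=O(K^{3/2}),\qquad\beta\,\E Y^2=K\sigma(\delta)q(\delta)+O(K^{3/2}).\qedhere
\]
\end{proof}

For the logistic system, $h(\delta)=\frac12\tanh(\delta/2)$, which is visibly not additive. The next lemma shows that additivity fails for every regular $\sigma$ and every $K\le1$.

\begin{lemma}\label{lem:nonadd}
There is a constant $c_3>0$ such that for every $K\in(0,1]$, some $\delta\in[0,\Delta/2]$ satisfies
\[
|2b_K(\delta)-b_K(2\delta)|\ge c_3K.
\]
\end{lemma}
\begin{proof}
Put $h_K=b_K/K$ for $K>0$ and $h_0=h$. By (\ref{eq:cauchy}) and Lemma \ref{lem:expand}, $h_K(\delta)$ is continuous in $K\in[0,1]$ for each $\delta$. By compactness, it suffices to show for each $K\in[0,1]$ that $2h_K(\delta)-h_K(2\delta)$ does not vanish identically on $[0,\Delta/2]$. If it does and $h_K$ is analytic on $\R$, then comparing Taylor coefficients gives $h_K(\delta)=a\delta$ on $\R$. So we show that $h_K$ is analytic and not of this form.

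\textbf{Case $K=0$.} Analyticity is clear. Suppose $h(\delta)=a\delta$. Then $a>0$, since $\sigma$ is concave and not linear on $[0,\infty)$. For $\delta>0$,
\[
(q/\sigma')'=-1+2h/\sigma\ge-1+2a\delta.
\]
Hence $-(\log q)'=\sigma'/q$ is integrable at infinity, contradicting $q\to0$.

\textbf{Case $K>0$.} For analyticity we use an argument of Peres for Lyapunov exponents \cite{peres}. The rating difference $U_t=\delta+Y_t$ is a function of $t$ outcomes, and this function does not involve $\delta$. So $\E(U_{t+1}-U_t)$ is a polynomial in $p=\sigma(\delta)$. For complex $p$ its modulus is at most
\[
(|p|+|1-p|)^{t+1}\,\E_{p'}|U_{t+1}-U_t|,\qquad p'=\frac{|p|}{|p|+|1-p|},
\]
where $\E_{p'}$ uses winning probability $p'$. By (\ref{eq:cauchy}), these bounds are summable uniformly in a complex neighborhood of each $p\in(0,1)$. Thus $b_K$ is analytic.

Next we show $b_K(\delta)>0$ for $\delta>0$. Each $U_t$ is increasing in the outcomes, and reversing all outcomes negates it. So $U=\delta+Y$ stochastically dominates $-U$, and $D(u)=\Pr(U>u)-\Pr(U<-u)$ lies in $[0,1]$ for $u\ge0$. We have $\int_0^\infty D=\delta+b_K(\delta)$. By (\ref{eq:stat}), $\int_0^\infty\sigma'D=\E\sigma(U)-\frac12=\int_0^\delta\sigma'$. Therefore
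\[
\sigma'(\delta)\,b_K(\delta)=\int_0^\infty\big(\sigma'(\delta)-\sigma'(u)\big)\big(D(u)-\one_{u<\delta}\big)\,du.
\]
The integrand is nonnegative. If the integral were zero, we would have $U\ge\delta$ almost surely and $\E U=\delta$. Then $U$ would be constant, which contradicts stationarity.

Finally suppose $b_K(\delta)=a\delta$, so that $a>0$. Since $\phi(g)^2\le g\phi(g)/4$, (\ref{eq:stat}) gives $\E\,Y\phi(Y)\le2q(\delta)$ for all $\delta$. For $\delta>0$ we have $\E\,Y\one_{Y>a\delta/2}\ge a\delta/2$. On the event $Y>a\delta/2$ we have $\phi(Y)\ge q(\delta)-q(\gamma\delta)$, where $\gamma=1+a/2$. Hence
\[
q(\gamma\delta)\ge\Big(1-\frac4{a\delta}\Big)q(\delta).
\]
Iterating along $\delta,\gamma\delta,\gamma^2\delta,\dots$ from a large $\delta$ again contradicts $q\to0$.
\end{proof}

We will need matches of only $O(1/K)$ games. A typical initial gap has order $\sqrt K$, and what remains of it after such a match can be much larger than the bias. The last lemma therefore keeps the linear term exactly.

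\begin{lemma}\label{lem:match}
There is a constant $C_2$ with the following property. For every $\eps>0$ there are $R,L$, independent of $K$ and $\delta\in[-\Delta,\Delta]$, such that $M=\lceil L/K\rceil$, $\rho(g)=\min(g^2,R|g|)$ and $\lambda=V_M'(0)$ satisfy $0\le\lambda\le1/2$ and, for all $g$,
\begin{align}
\E g_M^2&\le g^2-\rho(g)/4+C_2K,\label{eq:match1}\\
\big|V_M(g)-g-(1-\lambda)(b_K(\delta)-g)\big|&\le\eps\,(\rho(g)+4C_2K).\label{eq:match2}
\end{align}
\end{lemma}
\begin{proof}
By (\ref{eq:decay}) and $W(g)-1\ge\alpha^2g^2/2$, there is $C_2$ with $\E g_M^2\le Ce^{-cL}(W(g)-1)+C_2K$. Put $R=\max(1/\eps,2\sqrt{C_2})$ and $f(g)=V_M(g)-V_M(0)-\lambda g$. By (\ref{eq:decay}), we can choose $L$ so large that $\lambda\le1/2$ and
\[
\E g_M^2\le g^2/4+C_2K,\qquad|f(g)|\le\eps g^2\qquad\text{for }|g|\le R.
\]
For $|g|>R$, compare with the match started at the nearer of $\pm R$. Since $g_M$ is $1$-Lipschitz in $g$,
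\[
(\E g_M^2)^{1/2}\le|g|-R+(R^2/4+C_2)^{1/2}\le|g|-R/4.
\]
Also $|f(g)|\le|g|\le\eps\rho(g)$ in this range. So (\ref{eq:match1}) and $|f|\le\eps\rho$ hold everywhere. Starting the match from $Y$ gives $\E\rho(Y)\le4C_2K$ and $(1-\lambda)b_K(\delta)=V_M(0)+\E f(Y)$. The left side of (\ref{eq:match2}) thus equals $|f(g)-\E f(Y)|$, and the bound follows.
\end{proof}

\section{Lower bound for general $n$}\label{sec:lower}
Place players $0,\dots,N$ on a ladder. Link $e\in\{1,\dots,N\}$ joins players $e$ and $e-1$. It has vector $v_e=\e_e-\e_{e-1}$, skill difference $\delta_e=s_e-s_{e-1}$ and gap $g_e=x_e-x_{e-1}$. The sum $u_e=\sum_{i\ge e}x_i$ changes only in games on link $e$.

The strategy is as follows, with $\delta$ from Lemma \ref{lem:nonadd} and $N$ a multiple of $3$. \textbf{Give the players skills $0,\delta,2\delta,0,\delta,2\delta,\dots,0$. Draw $N^3$ links independently and uniformly in advance, and hold a match of $M$ games on each in turn.}

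\begin{theorem}\label{thm:lower}
If $m\ge m_0$, then $B(n,k)\ge cKm$ and $H(n,k)\ge c(Km+\sqrt{K\log m})$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:match} with $\eps=c_3/(96C_2)$. Let $N$ be the largest multiple of $3$ with $N\le n-1$ and $(L+1)N^3\le Kk$. The strategy then uses at most $k$ games, and $N\ge cm$ if $m_0$ is large. We count time in matches and include the choice of links in all expectations.

A match that changes a gap from $g$ to $g_M$ adds $(g_M^2-g^2)/2$ to $\|x\|^2$. Since $\|x\|^2$ starts at $0$ and stays nonnegative, (\ref{eq:match1}) gives
\begin{equation}\label{eq:budget}
\frac1{N^3}\sum_{t<N^3}\sum_e\E\rho(g_e(t))\le4C_2KN.
\end{equation}
The same match adds $(g_M-g)/2$ to $u_e$. Put $\Phi=\sum_eu_e/(1-\lambda_e)$, where $\lambda_e$ is the value of $\lambda$ for link $e$. The gaps sum to $x_N-x_0$, so (\ref{eq:match2}) gives
\[
\Big|2N\,\E\big(\Phi(t+1)-\Phi(t)\big)+\E\big(x_N(t)-x_0(t)\big)-\sum_eb_K(\delta_e)\Big|\le2\eps\sum_e\big(\E\rho(g_e(t))+4C_2K\big).
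\]
Average over $t<N^3$. By (\ref{eq:budget}), the right side averages to at most $16\eps C_2KN=c_3KN/6$. On the other hand,
\[
\Big|\sum_eb_K(\delta_e)\Big|=\frac N3\,|2b_K(\delta)-b_K(2\delta)|\ge\frac{c_3KN}3.
\]
Let $\mu$ be the maximum of $|\E x_i(t)|$ over all $i$ and $t\le N^3$. Then $|\E\Phi(N^3)|\le2N^2\mu$, so $4\mu+2\mu\ge c_3KN/6$. Stop the schedule at a time attaining $\mu$. By averaging, some fixed sequence of links gives $|\E x_i|\ge c_3KN/36$. Mirroring if necessary makes the sign positive. This proves the bound on $B$.

Since $H\ge B$, it remains to show $H\ge c\sqrt{K\log m}-CKm$. We may assume $K\le1/m$, as otherwise $\sqrt{K\log m}\le Km$. Take $\lfloor m/2\rfloor$ disjoint pairs of equally skilled players, and let each pair play $t=\lfloor1/K\rfloor$ games. The final gap of a pair is
\[
2K\sum_{j=1}^t(1-K/2)^{t-j}\big(\xi_j-\psi(g_{j-1})\big).
\]
By (\ref{eq:decay}), the terms involving $\psi$ have total expected absolute value at most $CK$ per pair. The $2\xi_j$ are uniform signs, and the weights $(1-K/2)^{t-j}$ lie in $[1/2,1]$. By the contraction principle, the expected largest absolute value of the remaining sums is at least $K/2$ times that of $\lfloor m/2\rfloor$ independent simple random walks of length $t$. Since $t\ge\lfloor m\rfloor$, the latter is at least $c\sqrt{t\log m}$. In each pair, one player has error equal to half the absolute gap, which finishes the proof.
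\end{proof}

When links are drawn game by game, no pair has time to reach its two-player equilibrium. For the logistic system this makes no difference to first order. There $\E\xi^2=\beta$, which forces most gaps to have variance close to $K$.

\begin{proof}[Proof of Theorem \ref{thm:ladder}]
By Theorem \ref{thm:upper} below, whose proof does not use this section, the chain started from $0$ has second moments bounded uniformly in time. Its transitions are continuous, so any limit point of its time-averaged laws is stationary with finite second moments. Fix any stationary law with finite second moments, and write $\av$ for the average over links. Stationarity of $u_e$ and of $\|x\|^2$, together with $\phi(g)^2\le g\phi(g)/4$, gives
\begin{equation}\label{eq:lstat}
\E\phi_e(g_e)=0,\qquad\av\E\,g_e\phi_e(g_e)\le K\av\beta_e+CK^2.
\end{equation}
Let $\hat g$ denote $g$ clipped to $[-\Lambda\sqrt K,\Lambda\sqrt K]$. Since $|\psi'(g)|\le C\min(|g|,1)\le C|(g\phi(g))'|$,
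\begin{equation}\label{eq:psi}
|\psi(g)|\le Cg\phi(g),\qquad|\psi(g)-\psi(\hat g)|\le C\big(g\phi(g)-\hat g\phi(\hat g)\big).
\end{equation}
We claim that for every $\eps>0$ there is $\Lambda$ such that for all small $K$, uniformly in $N$ and the skills,
\begin{equation}\label{eq:claim}
\av\,(K-\E\hat g_e^2)_+\le\eps K.
\end{equation}

To prove this, run $t=\lceil LN/K\rceil$ games from stationarity, with $L\ge1$. Put $Q_j=P_j\cdots P_1$. Unrolling (\ref{eq:x}) gives $x(t)=Q_tx(0)+z+y$, where $z$ collects the terms with $\xi_j$ and $y$ those with $\psi_j$. Each $P_j$ contracts the $\ell^1$ norm, so (\ref{eq:lstat}) and (\ref{eq:psi}) give $\E\|y\|_1\le CK^2t$. Hence $\av\E|\inr y{v_e}|\le CLK$.

Apply (\ref{eq:diss}) to the columns of $Q_j$ and sum over $j$. This gives $\sum_{j<t}\av\E\|Q_j^\top v_e\|^2\le CN/K$. The summands are nonincreasing, because the $P_j$ are independent, identically distributed contractions. So $\av\E\|Q_t^\top v_e\|^2\le C/L$.

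Given $x(0)$ and the links, $\inr z{v_e}/\sqrt K$ is a sum of independent centered terms of size at most $2\sqrt K$. By telescoping (\ref{eq:diss}), its variance lies between $1-\frac12\|Q_t^\top v_e\|^2$ and $2$. By the Berry--Esseen bound in Wasserstein distance, it is within $C\sqrt K$ of a centered Gaussian with that variance. Shifting a centered Gaussian can only increase the mean of its clipped square. So for large $\Lambda$,
\[
\E\hat g_e^2\ge K-\tfrac12K\,\E\|Q_t^\top v_e\|^2-\tfrac13\eps K-C\Lambda K^{3/2}-2\Lambda\sqrt K\,\E|\inr y{v_e}|.
\]
Taking $L$ large and then $K$ small proves (\ref{eq:claim}).

Since $\hat g\phi(\hat g)=\beta\hat g^2+o(K)$, the inequality in (\ref{eq:lstat}) can be written as
\[
\av\beta_e(\E\hat g_e^2-K)+\av\E\big(g_e\phi_e(g_e)-\hat g_e\phi_e(\hat g_e)\big)\le o(K).
\]
The second term is nonnegative. By (\ref{eq:claim}), both it and $\av|\E\hat g_e^2-K|$ are at most $C\eps K$ for small $K$. Now (\ref{eq:psi}) gives $\av|\E\psi_e(g_e)-\frac K2\sigma''(\delta_e)|\le C\eps K$. Finally, $\E g_e=-\E\psi_e(g_e)/\beta_e$ by (\ref{eq:lstat}), and $-\sigma''(\delta)/\sigma'(\delta)=\tanh(\delta/2)$. Summing over links proves the theorem.
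\end{proof}

\section{Upper bound for general $n$}\label{sec:upper}
Fix the skills and a schedule of at most $k$ games. We cannot simply linearize (\ref{eq:x}), because the schedule may pair players whose errors are far apart. Instead we subtract a linear process that carries the noise. We then show that if one player's remainder can be large, so can the total remainder of many players. An energy estimate shows that this takes many games.

Put $C_1=1+\sup|\sigma''|$ and fix the constants
\[
A=\frac1{4c_1}\ge1,\qquad\eta=\frac1{64A^2C_1},\qquad\eps_0=\sqrt{\frac{c_1}{32C_1}},\qquad K_0=\min\Big(\frac{\eta c_1}2,\eps_0\Big).
\]
Given switches $\kappa_t\in\{0,1\}$, each determined by the games before $t$, consider the process
\begin{equation}\label{eq:z}
z(0)=0,\qquad z(t)=P_tz(t-1)+K\kappa_t\xi_tv_t.
\end{equation}
Estimates of the following kind are standard for averaging processes and self-balancing walks \cite{ss,als}.

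\begin{lemma}\label{lem:subg}
For any switches, any $t$ and any $w\in\R^n$, we have $\E e^{\inr w{z(t)}}\le e^{AK\|w\|^2}$.
\end{lemma}
\begin{proof}
Put $u=\inr w{v_t}$ and $w'=P_tw$. By Hoeffding's lemma, (\ref{e:diss2}) below follows from (\ref{eq:diss}) and $\beta_t\ge c_1$:
\begin{equation}\label{e:diss2}
\E\big[e^{\inr w{z(t)}-AK\|w\|^2}\,\big|\,\text{games before }t\big]\le e^{-K^2u^2/8}\,e^{\inr{w'}{z(t-1)}-AK\|w'\|^2}.
\end{equation}
Now use induction on $t$.
\end{proof}

From here on, $z$ denotes a specific process. If $K\le K_0$, take all $\kappa_t=1$ and put $\theta=\eta/K$. If $K>K_0$, take all $\kappa_t=0$, so that $z=0$, and put $\theta=c_1$. In both cases $c\le\theta K\le C$. The \textbf{remainder} is $y=x-z$, and we write $y_S=\sum_{i\in S}y_i$.

Suppose $K\le K_0$, and let $g=\inr yv$ and $\zeta=\inr zv$ be the two gaps just before a game. The game adds $Kf(g,\zeta)v$ to $y$, where
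\begin{equation}\label{eq:f}
f(g,\zeta)=\beta\zeta-\phi(g+\zeta)=-\psi(\zeta)-\big(\phi(g+\zeta)-\phi(\zeta)\big).
\end{equation}
Define $\chi(g)=c_1\min(g,1)$ for $g\ge0$ and $\chi(g)=g/4$ for $g<0$. The last bracket in (\ref{eq:f}) is at least $\chi(g)$ when $|\zeta|\le1$, and at least $\chi(g)-1$ always. Hence for all $g$ and $\zeta$,
\begin{equation}\label{eq:fbound}
f(g,\zeta)\le C_1\zeta^2-\chi(g).
\end{equation}
Since $\zeta^2$ is typically of order $K$, a typical game can widen a gap of $y$ only when that gap is $O(K)$. Over a long schedule, however, atypical values of $\zeta$ do occur, and they are correlated with $y$. To handle them we track exponential moments of $y$ and $z$ jointly.

Let $\tau\ge1$ be a stopping time, possibly infinite. Define
\[
I(t,S,w)=\E\Big[\one_{\tau>t}\exp\big(\theta y_S(t)+\inr w{z(t)}-AK\|w\|^2\big)\Big],\qquad Z_\ell=\sup I(t,S,w),
\]
where the supremum is over all times $t$, all $w\in\R^n$, and all sets $S$ of $\ell$ players. Taking $t=0$ and $w=0$ shows $Z_\ell\ge1$. Since $y$ takes finitely many values and its entries sum to zero, Lemma \ref{lem:subg} shows that $Z_\ell<\infty$ and $Z_0=Z_n=1$. The next lemma is the main step.

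\begin{lemma}\label{lem:convex}
For $1\le\ell\le n-1$ we have $Z_\ell\le C\sqrt{Z_{\ell-1}Z_{\ell+1}}$. Consequently, for $1\le\ell\le n$,
\begin{equation}\label{eq:convex}
\log Z_1\le\frac{\log Z_\ell}\ell+C\ell.
\end{equation}
\end{lemma}
\begin{proof}
We prove by induction on $t$ that for all $|S|=\ell$ and all $w$,
\begin{equation}\label{eq:ind}
I(t,S,w)\le\max\Big(1,\ (1-cK)Z_\ell+CK\sqrt{Z_{\ell-1}Z_{\ell+1}}\Big).
\end{equation}
This is clear for $t=0$. If $S$ contains both or neither of the players of game $t$, then (\ref{e:diss2}) gives $I(t,S,w)\le I(t-1,S,P_tw)$. Otherwise name the players so that $i\in S$ and $j\notin S$. Below, $y,z,g,\zeta$ are taken just before game $t$. We claim that
\begin{equation}\label{eq:step}
I(t,S,w)\le\sup_{\bar w}\E\Big[\one_{\tau>t-1}\,e^{\theta y_S+\inr{\bar w}z-AK\|\bar w\|^2}\,e^{Ka(g)}\Big]
\end{equation}
for a function $a$ satisfying
\begin{equation}\label{eq:a}
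e^{a(g)}\le1-c+Ce^{-\theta g/2}.
\end{equation}

\textbf{Case $K>K_0$.} Here $z=0$, and $y_S$ increases by $K(\xi-\phi(g))\le K(\xi-\chi(g))$. Hoeffding's lemma gives (\ref{eq:step}) with $a(g)=\theta^2/8-\theta\chi(g)$. For $g\ge1$ this is at most $-c_1^2/2$, and for $g<1$ it is at most $C-\theta g/2$. So (\ref{eq:a}) holds.

\textbf{Case $K\le K_0$.} Let $\gamma$ be an auxiliary centered Gaussian with variance $\nu=2\eta C_1=1/(32A^2)$. By (\ref{eq:fbound}),
\[
e^{\theta Kf(g,\zeta)}\le e^{-\eta\chi(g)}e^{\eta C_1\zeta^2}=e^{-\eta\chi(g)}\,\E_\gamma e^{\inr{\gamma v}z}.
\]
Apply (\ref{e:diss2}), with $u$ and $w'$ as there, and put $\bar w=w'+\gamma v$. This bounds $I(t,S,w)$ by
\[
\E_\gamma\Big[e^{-K^2u^2/8+AK(\|\bar w\|^2-\|w'\|^2)}\;\E\big[\one_{\tau>t-1}\,e^{\theta y_S+\inr{\bar w}z-AK\|\bar w\|^2}e^{-\eta\chi(g)}\big]\Big].
\]
We have $\|\bar w\|^2-\|w'\|^2=2\gamma u'+2\gamma^2$, where $u'=\inr{w'}v$ satisfies $|u'|\le|u|$. Since $4AK\nu\le K/8$, the first factor has mean
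\[
(1-4AK\nu)^{-1/2}\exp\Big(-\frac{K^2u^2}8+\frac{2A^2K^2u'^2\nu}{1-4AK\nu}\Big)\le e^K.
\]
So (\ref{eq:step}) holds with $a(g)=1-\theta\chi(g)$. The choice of $K_0$ ensures $2/(\theta c_1)\le1$. Hence $a(g)\le-1$ for $g\ge2/(\theta c_1)$, while $a(g)\le1+1/c_1-\theta g/2$ for all smaller $g$. So (\ref{eq:a}) holds again.

In both cases, convexity gives
\[
e^{Ka(g)}\le1-K+Ke^{a(g)}\le1-cK+CKe^{-\theta g/2}.
\]
Now observe that
\[
y_S-\frac g2=\frac{y_{S\setminus\{i\}}+y_{S\cup\{j\}}}2.
\]
The two sets on the right are deterministic, because the schedule is fixed. Substituting into (\ref{eq:step}) and applying Cauchy--Schwarz therefore proves (\ref{eq:ind}).

Taking the supremum in (\ref{eq:ind}) and rearranging gives the first assertion. It says that $\log Z_\ell+C\ell^2$ is convex in $\ell$ for a suitable $C$. This sequence vanishes at $\ell=0$, and (\ref{eq:convex}) follows.
\end{proof}

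Taking $\ell=n$ already bounds the remainder in terms of the number of players. To bound it in terms of the number of games we use a sum of squares, as in \cite{shah}.

\begin{lemma}\label{lem:energy}
Let $\tau$ be the first time at which $y_S>2K\ell^2$ for some set $S$ of $\ell$ players. Then $\Pr(\tau<\infty)\le CKk/\ell^3$.
\end{lemma}
\begin{proof}
We introduce a second process $\tilde z$ of the form (\ref{eq:z}). If $K>K_0$, let $\tilde z=0$. If $K\le K_0$, let its switch $\tilde\kappa_t$ equal $1$ exactly when both players of game $t$ have $|\tilde z_i(t-1)|\le\eps_0$. Since $P_t$ only averages, $\|\tilde z\|_\infty\le\eps_0+K\le2\eps_0$ at all times in this case. Put $\tilde y=x-\tilde z$. For $|S|=\ell$,
\[
y_S\le\sqrt\ell\,\|\tilde y\|+\ell\,\|\tilde z-z\|_\infty.
\]
So it suffices to bound the probability that $\|\tilde y\|^2$ ever exceeds $K^2\ell^3$, and the probability that $\|\tilde z-z\|_\infty$ ever exceeds $K\ell$.

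We claim that the conditional expected increase of $\|\tilde y\|^2$ in any game is bounded by a nonnegative random variable of mean at most $CK^3$. For $K>K_0$, (\ref{eq:x}) bounds it by $2K^2\le CK^3$. For $K\le K_0$, let $g$ and $\zeta$ be the gaps of $\tilde y$ and $\tilde z$. The game adds $K(f+(1-\tilde\kappa)\xi)v$ to $\tilde y$, where $f=f(g,\zeta)$. So the conditional expected increase is at most
\[
2K(gf+f^2)+K^2(1-\tilde\kappa).
\]
Write $f=-\psi(\zeta)-d$ as in (\ref{eq:f}). Since $|\zeta|\le4\eps_0\le1$, we have $|\psi(\zeta)|\le C_1\zeta^2\le c_1/2$. Also $d$ has the sign of $g$, and $c_1\min(|g|,1)\le|d|\le|g|/4$. Thus $f^2\le2\psi(\zeta)^2+gd/2$, and
\[
gf+f^2\le|g|\Big(|\psi(\zeta)|-\frac{c_1}2\min(|g|,1)\Big)+2\psi(\zeta)^2\le C\zeta^4.
\]
Lemma \ref{lem:subg} gives $\E\zeta^4\le CK^2$ and $\Pr(\tilde\kappa=0)\le4e^{-c/K}\le CK$, proving the claim. Stopping when $\|\tilde y\|^2$ first exceeds $K^2\ell^3$ and applying Markov's inequality bounds the first probability by $CKk/\ell^3$.

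The second probability is zero if $K>K_0$. Otherwise, $z$ and $\tilde z$ agree until some entry exceeds $\eps_0$ in absolute value. So the second event requires an entry of $z$ or $\tilde z$ to exceed $\max(\eps_0,K\ell/2)$ in absolute value at some time. Only $4k$ new entries are ever created. By Lemma \ref{lem:subg}, the probability is at most
\[
8k\exp\big(-c\max(\eps_0,K\ell/2)^2/K\big)\le8k\,e^{-c/K}e^{-c\ell}\le CKk/\ell^3.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose $m=\min(n,(Kk)^{1/3})\ge2$. After any schedule of at most $k$ games,
\[
|\E x_i|\le CKm,\qquad\E x_i^2\le C(K^2m^2+K),\qquad\E\|x\|_\infty\le C\left(Km+\sqrt{K\log m}\right).
\]
\end{theorem}
\begin{proof}
Fix an integer $\ell\ge m$. If $m=n$, take $\tau=\infty$. Then (\ref{eq:convex}) and $Z_n=1$ give $\log Z_1\le Cn\le C\ell$. If $m=(Kk)^{1/3}$, add idle players until there are at least $\ell$, and take $\tau$ from Lemma \ref{lem:energy}. Lemma \ref{lem:subg} gives $\log Z_\ell\le2\theta K\ell^2$, so again $\log Z_1\le C\ell$. In either case, the final remainder satisfies
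\[
\Pr(\tau<\infty)\le C(m/\ell)^3,\qquad\E\big[\one_{\tau=\infty}e^{\theta y_i}\big]\le e^{C\ell}.
\]
At most $n'=\min(n,2k)$ players ever play. Markov's inequality, a union bound and mirroring give
\[
\Pr\big(|y_i|>CK\ell\big)\le C(m/\ell)^3,\qquad\Pr\big(\|y\|_\infty>CK(\ell+\log n')\big)\le C(m/\ell)^3.
\]
Integrating these tails, and using $\log n'\le Cm+\log(1/K)$, we obtain
\[
\E y_i^2\le CK^2m^2,\qquad\E\|y\|_\infty\le C(Km+\sqrt K).
\]
Since $\E z_i=0$ and $\E z_i^2\le CK$, the first two assertions follow.

It remains to show $\E\|z\|_\infty\le C\sqrt{K\log m}$ when $K\le K_0$. Write $z_i=K\sum_ta_{it}\xi_t$ with deterministic coefficients, and put $\nu_i=K^2\sum_ta_{it}^2$. Telescoping (\ref{eq:diss}) gives $\nu_i\le CK$. Each $P_t$ is a contraction, so $\sum_i\nu_i\le2K^2k$. For $p\ge2$, Hoeffding's inequality now gives
\[
\sum_i\E|z_i|^p\le\sum_i(Cp\nu_i)^{p/2}\le(CpK)^{p/2}\min(n,Kk)\le(CpK)^{p/2}m^3.
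\]
Taking $p=2+\log m$ completes the proof.
\end{proof}

\begin{remark}
The second moment bound shows that the large expectation in Theorem \ref{thm:lower} does not come from rare events. If $m\ge\max(m_0,K^{-1/2})$, then by the Paley--Zygmund inequality the overrated player has error at least $cKm$ with probability at least $c$.
\end{remark}

\section{A system without the drift}\label{sec:chips}
One might suspect that any responsive system storing one number per player must drift in this way. In the logistic model that is not so. Give player $i$ a stack of $w_i>0$ chips and the rating $r_i=\log w_i$. \textbf{After each game, the loser hands a fraction $K<1$ of their own stack to the winner.} We do not claim this rule as new: its mean dynamics is the Markov chain behind Rank Centrality \cite{nos}. The first assertion below says that it corrects errors at a rate of order $K$ per game, as Elo does. As before, $x_i=r_i-s_i$.

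\begin{theorem}\label{thm:chips}
Let $\sigma$ be logistic, $0<K<1$ and $n\ge2$. Under this rule, an honest game between $i$ and $j$ multiplies $e^{x_i}-e^{x_j}$ by $1-K$ in conditional expectation. If ratings start at the true skills in $[0,\Delta]$, then after any schedule $\E e^{x_i}=1$ for all $i$, and
\[
\E\max_ix_i\le C\left(\sqrt{K\log n}+K\log n\right).
\]
If moreover $K\log n\le c$, then $\E\max_i|e^{x_i}-1|\le C\sqrt{K\log n}$.
\end{theorem}
\begin{proof}
Put $u_i=e^{s_i/2}(e^{x_i}-1)$. For a game between $i$ and $j$, put $\hat v=e^{-s_i/2}\e_i-e^{-s_j/2}\e_j$, so that $\inr u{\hat v}=e^{x_i}-e^{x_j}$ and $\|\hat v\|^2\le2$. Player $i$ gains
\[
K\big(\omega w_j-(1-\omega)w_i\big)=-K\inr u{\hat v}/\|\hat v\|^2+K\xi(w_i+w_j)
\]
chips. So with $\Pi$ the orthogonal projection onto $\hat v$, the game replaces $u$ by
\[
(I-K\Pi)u+K\xi(w_i+w_j)\hat v.
\]
This proves the first assertion, and shows that $\E u=0$ if $u$ starts at $0$.

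Each entry of $u$ is a sum of martingale differences $d_t=Ka_t\xi_t(w_{i_t}+w_{j_t})$, where the $a_t$ are deterministic and the stacks are taken before game $t$. Telescoping as in (\ref{eq:diss}) gives $\sum_ta_t^2\le2/K$. For $p\ge2$ we use the martingale inequality $\|\sum_td_t\|_{L^p}^2\le(p-1)\sum_t\|d_t\|_{L^p}^2$ \cite{rio}. If $X$ is the maximum of $\|e^{x_i}-1\|_{L^p}$ over players and times, it gives
\[
X\le e^\Delta\sqrt{8pK}\,(1+X).
\]
Hence $X\le2e^\Delta\sqrt{8pK}\le1$ whenever $pK\le c_4:=e^{-2\Delta}/32$.

If $3K\log n\le c_4$, take $p=3\log n$ and use $\E\max_i|e^{x_i}-1|\le n^{1/p}X$. This proves both bounds, since $x\le e^x-1$. Otherwise, if $K\le c_4/2$, taking $p=c_4/K$ gives $\E\max_ie^{x_i}\le2n^{K/c_4}$. If $K>c_4/2$, use $\E\max_ie^{x_i}\le n$. In these last two cases Jensen's inequality gives $\E\max_ix_i\le CK\log n$.
\end{proof}

\section{Discussion}\label{sec:dis}
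\subsection{Remaining questions}
The effect found here is unbounded but slow. Take the chess scale, a pot of $20$ points, and a ladder whose skills repeat $0,200,400$. The leading term in Theorem \ref{thm:ladder} is then about $2.2$ points for every three players. What is the best constant in Theorem \ref{thm:main}, and how does it depend on $\Delta$?

Our lower bound needs unequal skills, although they may be arbitrarily close. When all skills are equal, mirroring shows that the bias is zero, and we have not determined the order of the expected maximum. \textbf{For fixed $K$ and equally skilled players, is the expected highest rating at most polylogarithmic in $k$ on every schedule?}

\subsection{Connection to carpooling and opponent selection}
In the carpool problem, pairs arrive one at a time, and an algorithm adds $1$ to one member and subtracts $1$ from the other while trying to keep all totals small. Pairing equal totals is the lower bound strategy of Ajtai et al.\ \cite{ajtai}. Bansal, Prabhu, Singla and Sundaram \cite{bpss} proved that the greedy algorithm matches its order $\min(n,k^{1/3})$. When the pairs are fixed in advance, Lei \cite{lei} gave a randomized algorithm achieving $O((\log k)^{1/3})$. Honest Elo resembles a randomized carpool algorithm, since each game tends to equalize two errors. Theorem \ref{thm:main} shows that this tendency alone does not give an exponential improvement on fixed schedules.

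Other work on pairings in Elo lets the choice of opponent depend on the current ratings. The spread of ratings under rating-based matching is studied in \cite{var}. Bodwin and Zhang \cite{bz} ask when a player can profit from choosing opponents, and are led to pot functions that are linear on a range. The bias studied here requires no information about ratings and no strategic behavior. Its leading term, in Lemma \ref{lem:expand}, vanishes on a range of skill differences exactly when the pot function is linear there.

\begin{thebibliography}{99}
\bibitem{ajtai} M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L. J. Schulman and O. Waarts. Fairness in scheduling. \emph{Journal of Algorithms} 29, 1998.
\bibitem{aldous} D. Aldous. Elo ratings and the sports model: a neglected topic in applied probability? \emph{Statistical Science} 32, 2017.
\bibitem{als} R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. \emph{STOC}, 2021.
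\bibitem{bpss} N. Bansal, M. Prabhu, S. Singla and S. M. Sundaram. The cube-root phenomenon in online carpooling. arXiv:2609.21348.
\bibitem{bz} G. Bodwin and F. Zhang. Opponent indifference in rating systems: a theoretical case for Sonas. arXiv:2209.03950.
\bibitem{ct} R. Cortez and H. Tossounian. Convergence and stationary distribution of Elo rating systems. Preprint, 2024.
\bibitem{ddb} A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Annals of Statistics} 48, 2020.
\bibitem{elo} A. E. Elo. \emph{The Rating of Chessplayers, Past and Present}. Arco, 1978.
\bibitem{lei} Y. Lei. Online carpooling against an oblivious adversary. arXiv:2611.00388.
\bibitem{nos} S. Negahban, S. Oh and D. Shah. Rank Centrality: ranking from pairwise comparisons. \emph{Operations Research} 65, 2017.
\bibitem{oz} S. Olesker-Taylor and L. Zanetti. An analysis of Elo rating systems via Markov chains. arXiv:2406.05869.
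\bibitem{peres} Y. Peres. Analytic dependence of Lyapunov exponents on transition probabilities. In \emph{Lyapunov Exponents}, Lecture Notes in Mathematics 1486, 1991.
\bibitem{rio} E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{Journal of Theoretical Probability} 22, 2009.
\bibitem{ss} T. Sauerwald and H. Sun. Tight bounds for randomized load balancing on arbitrary network topologies. arXiv:1201.2715.
\bibitem{shah} R. Shah. Achieving the highest possible Elo rating. arXiv:2203.14567.
\bibitem{var} \emph{Variance scaling of Elo ratings under rating-based matching}. arXiv:2612.36369.
\end{thebibliography}

\end{document}
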